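# A Restarted Primal-Dual Algorithm with a Quadratic Speedup over Sinkhorn on Every Optimal Transport Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a matrix-free restarted primal-dual algorithm for optimal transport and compare it with Sinkhorn's algorithm instance by instance. Fix any cost, marginals, regularization and tolerance. If Sinkhorn halves the marginal error within $K$ iterations from every warm start, then our algorithm reaches the tolerance from a cold start in $\widetilde O(\sqrt K)$ iterations of the same cost, without knowing $K$. It also stops within $\widetilde O(1/\phi)$ iterations, where $\phi$ is the conductance of the regularized optimal plan. For unregularized transport from a fine image with density bounded above and below and a smooth cost, we obtain $\widetilde O(\epsilon^{-1/2})$ iterations, with only polylogarithmic dependence on the resolution. For marginals of precision $\Delta$, we obtain $\widetilde O(1/\Delta)$ iterations, with only polylogarithmic dependence on the accuracy. The square root is optimal in a class of methods that contains Sinkhorn and PDHG.

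## 1 Introduction

Optimal transport (OT) compares two probability distributions through the cheapest way of moving one onto the other. It is a standard tool in imaging, economics and machine learning. Its discrete form is

$$
\mathrm{OPT}=\min_{X\ge0}\ \langle C,X\rangle\quad\text{s.t.}\quad X\mathbf 1_n=f,\quad X^\top\mathbf 1_m=g. \tag{1}
$$

We assume that $m,n\ge2$, that $f$ and $g$ are positive probability vectors, and that $0\le C_{ij}\le1$.

Large instances are usually given to matrix-free methods, whose row and column reductions run well on GPUs. The most common is Sinkhorn's algorithm [11, 23], which solves an entropic regularization of (1) and slows down as the regularization decreases. Lu and Yang [20] proposed PDOT, a solver based on the restarted primal-dual hybrid gradient method (PDHG), as an alternative for high accuracy. On images, they found that PDOT reaches a gap of order $10^{-4}$ in about the time Sinkhorn needs for $10^{-2}$.

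These numbers suggest a square law, but existing theory does not provide one. The bounds for PDOT are polynomial in $m+n$, whereas Sinkhorn's depend on the size only logarithmically. Other accelerated methods improve Sinkhorn's worst-case bound, which can be far from its behavior on a given instance, or its asymptotic rate, which may take a long time to appear. This leads to the following question:

> *Is there a matrix-free method whose iteration count is the square root of Sinkhorn's on every instance?*

We show that there is, up to logarithmic factors, when Sinkhorn's count is its halving time $K$ from warm starts (Definition 1). Table 1 summarizes the bounds.

| Setting | Reference bound | This paper |
|---|---|---|
| Any regularized instance | $K$ (Sinkhorn) | $\sqrt K$ |
| Regularized plan of conductance $\phi$ | between $1/\phi$ and $1/\phi^2$, asymptotically (Sinkhorn) | $1/\phi$, globally |
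| Fine image, smooth cost, accuracy $\epsilon$ | $1/\epsilon$ [14] | $1/\sqrt\epsilon$ |
| Data of precision $\Delta$, high accuracy | $(m+n)^3/\Delta$ per restart [20] | $1/\Delta$ |
| Worst case, accuracy $\epsilon$ | $1/\epsilon$ [14] | $1/\epsilon$ |

*Table 1. Iteration counts up to logarithmic factors. Each iteration costs $O(mn)$ flops. One algorithm attains the entire last column.*

Our contributions are as follows.

- We give a restarted primal-dual method that raises the regularization at each restart and then lowers it again (Section 3). It stores $O(m+n)$ numbers.
- We prove that $\widetilde O(\sqrt k)$ of its iterations match $k$ Sinkhorn iterations from the same warm point, up to any fixed fraction of the initial error (Section 4.1). The main tool is a sup-norm bound, with no polynomial dependence on the dimension, on how a proximal point moves when the regularization changes.
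- We derive the global bounds in Table 1 (Sections 4.2 and 4.3).
- We show that the exponent $1/2$ is optimal among label-free methods, and that Euclidean PDHG with constant steps does not attain it (Section 4.4).

The results are theoretical. We have not optimized constants or logarithmic factors, and we report no experiments.

### 1.1 Related literature

**Convergence of Sinkhorn.** Sinkhorn solves (1) to accuracy $\epsilon$ in $\widetilde O(1/\epsilon^2)$ iterations [2, 12]. Its asymptotic rate is given by a singular value of the limiting plan [16]. Faster global rates hold under density or log-concavity assumptions [9, 13].

**Accelerated matrix-free methods.** Direct uses of acceleration introduce polynomial factors in the dimension [7, 12]. Jambulapati, Sidford and Tian [14] obtained $\widetilde O(1/\epsilon)$ iterations in the worst case; see [6] for a recent linear-memory method with that bound. Overrelaxation gives a square-root improvement of the asymptotic rate [18, 24]. Closest in aim is the work of Chen and Xu [8]. They prove an accelerated rate for a linearized momentum iteration, and a global $O(k^{-2})$ estimate provided the number of restarts per stage stays bounded. To our knowledge, no unconditional global comparison with Sinkhorn on every instance was known.

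**Methods with linear solvers.** Laplacian solvers and graph data structures give better worst-case flop counts for scaling and transport [1, 5, 10]. Such algorithms lie outside the class studied here, and we do not improve their bounds.

**Techniques.** Our outer loop is the proximal point method [21], and Lemma 1 is an instance of complete accretivity [4]. The inner loop is the accelerated scheme of [3], read as a primal-dual method in the manner of [17]. Tying its step to the radius of a box follows the first-order scaling method in [1]. Gradually lowering the regularization is classical. Schmitzer [22] analyzes it through a stability bound that grows linearly with the number of points. Proposition 1 shows that a proximal term removes this factor.

### 1.2 Notation

Rows and columns are called *nodes*. Write $b=(f,g)$, $\beta=\min_v b_v$ and $AX=(X\mathbf 1_n,X^\top\mathbf 1_m)$. For a node set $S$, let $b(S)=\sum_{v\in S}b_v$, and likewise for other vectors. We use the weighted inner product and norms

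$$
\langle h,h'\rangle_b=\sum_v b_vh_vh'_v,\qquad |h|_r=\Big(\sum_v b_v|h_v|^r\Big)^{1/r},\qquad |h|_\infty=\max_v|h_v|.
$$

Since $b$ has total mass 2, we have $|h|_r\le2|h|_\infty$ and $|h|_1\le2|h|_r$. The unweighted entrywise norm is $\|\cdot\|_1$. Quotients and logarithms of vectors are entrywise.

The regularization is $\eta\in(0,1]$ and the tolerance is $\delta\in(0,1]$. The notation $\widetilde O$ hides powers of $\log(1/(\beta\eta\delta))$. Arithmetic, exponentials and logarithms are exact and have unit cost.

## 2 Preliminary

For a *temperature* $\theta>0$ and potentials $y=(p,q)$, define the plan, its marginals and its relative residual by

$$
X_\theta(y)_{ij}=f_ig_j\,e^{(p_i+q_j-C_{ij})/\theta},\qquad a_\theta(y)=AX_\theta(y),\qquad R_\theta(y)=\frac{a_\theta(y)}{b}-1.
$$

With respect to $\langle\cdot,\cdot\rangle_b$, the map $R_\theta$ is the gradient of the convex function

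$$
\Phi_\theta(y)=\theta\|X_\theta(y)\|_1-b^\top y .
$$

A *sweep* is one evaluation of $a_\theta$. It takes $O(mn)$ flops, $O(\log(mn))$ parallel depth and $O(m+n)$ working memory.

The regularized problem is to find $y$ with

$$
\mathrm{err}(y):=|R_\eta(y)|_1=\|AX_\eta(y)-b\|_1\le\delta .
$$

An exact solution $y^*$ exists and is unique up to multiples of $(\mathbf 1,-\mathbf 1)$ [23]. A Sinkhorn iteration subtracts $\eta\log(a_\eta(y)/b)$ from $y$, alternately on the rows and on the columns. It changes the plan in $\|\cdot\|_1$ by exactly the error it removes on the updated side. Hence $\mathrm{err}$ never increases.

**Definition 1.** For $0<\omega\le1/2$, the *halving time* $K(\omega,\delta)$ is the least positive integer $K$ such that $K$ Sinkhorn iterations at least halve $\mathrm{err}$ from every $y$ with $|R_\eta(y)|_\infty\le\omega$ and $\mathrm{err}(y)>\delta$. We write $K=K(1/2,\delta)$.

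Thus Sinkhorn is only tested from starts at which every marginal is already correct to relative error $\omega$. Any bound on the time it takes to reach error $\delta/2$ from all such starts also bounds $K(\omega,\delta)$.

For $\rho>0$, let $\mathrm{prox}_{\theta,\rho}(u)$ be the minimizer of $\Phi_\theta(y)+|y-u|_2^2/(2\rho)$. It is the unique solution of

$$
y+\rho R_\theta(y)=u. \tag{2}
$$

**Lemma 1.** *Let $y^+=\mathrm{prox}_{\theta,\rho}(u)$. For every $y$ and every $r\in[1,\infty]$,*

$$
|R_\theta(y^+)|_r\le|R_\theta(y)|_r+\frac2\rho|u-y|_r .
$$

*Proof.* Put $h=y^+-y$. By the mean value theorem, $X_\theta(y^+)_{ij}-X_\theta(y)_{ij}=w_{ij}(h_i+h_j)$ with $w_{ij}>0$. Let $L$ be the Laplacian of the bipartite graph with these weights, let $B=\mathrm{diag}(b)$, and let $\Sigma$ flip the signs of the column coordinates. Then $R_\theta(y^+)-R_\theta(y)=\Sigma B^{-1}L\Sigma h$.

The matrix $(I+\rho B^{-1}L)^{-1}$ is nonnegative, being the inverse of a diagonally dominant M-matrix. It fixes $\mathbf 1$ on the right and $b^\top$ on the left. By Jensen's inequality, $P=\Sigma(I+\rho B^{-1}L)^{-1}\Sigma$ therefore has norm at most one in every $|\cdot|_r$. Equation (2) gives $h=P(u-y-\rho R_\theta(y))$, and so

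$$
\rho R_\theta(y^+)=u-y-h=(I-P)(u-y)+\rho PR_\theta(y).
$$

Taking norms proves the claim. ∎

## 3 A restarted primal-dual method for optimal transport

Lemma 1 suggests that one proximal step with $\rho\approx k\eta$ does the work of $k$ Sinkhorn iterations. This section describes how to take that step in $\widetilde O(\sqrt k)$ sweeps. The parameter $\Lambda$ is a logarithmic quantity, fixed in Algorithm 3.

### 3.1 Efficient implementation

The proximal point is the dual solution of

$$
\min_{X\ge0}\max_z\ \langle C,X\rangle+\theta\,\mathrm{KL}(X\,\|\,fg^\top)+z^\top(b-AX)-\frac1{2\rho}|z-u|_2^2 .
$$

An entropic primal step from $X_\theta(x)$ with multiplier $z$ produces a plan of the form $X_\theta((1-\tau)x+\tau z)$. We therefore store only the vector $x$.

To control the curvature, we remove mass from overloaded nodes. The map $\mathrm{Trim}$ applies

$$
x_v\leftarrow x_v-\theta\max\Big\{0,\ \log\frac{a_\theta(x)_v}{4b_v}\Big\}
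$$

to all rows, recomputes the marginals, and applies it to all columns. Its output satisfies $a_\theta(x)\le4b$.

> **Algorithm 1.** Inner loop $\mathrm{PD}(\theta,\rho,u,c,D)$
>
> Set $\tau=\theta/(16D)$, $\ \mathcal Z=\{z:|z-c|_\infty\le D\}$, $\ z=c$ and $x=\mathrm{Trim}(c)$.
>
> Repeat $\lceil4\Lambda/\tau\rceil$ times:
> 1. $w\leftarrow(1-\tau)x+\tau z$.
> 2. $z\leftarrow\mathrm{Proj}_{\mathcal Z}\Big(\dfrac{\rho\,(z-DR_\theta(w))+Du}{\rho+D}\Big)$.
> 3. $x\leftarrow\mathrm{Trim}((1-\tau)x+\tau z)$.
>
> Return $x$.

The dual step is $D$ and the primal step is of order $1/D$, so $D$ plays the role of the primal weight in PDOT. The loop costs $O(\Lambda D/\theta)$ sweeps, and its box must contain the proximal point.

At temperature $\eta$, the evident choice $D=\rho$ gives no gain over Sinkhorn. We use that choice only at a high temperature, where it is cheap. We then halve the temperature repeatedly, using much smaller boxes.

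> **Algorithm 2.** $\mathrm{Epoch}(u,N)$
>
> 1. Set $\rho=N^2\eta$. Let $\theta$ be the largest of $\eta,2\eta,4\eta,\dots$ with $\theta\le\rho/(64\Lambda)^2$.
> 2. $y\leftarrow\mathrm{PD}(\theta,\rho,u,u,\rho)$.
> 3. While $\theta>\eta$, set $\theta\leftarrow\theta/2$ and then $y\leftarrow\mathrm{PD}(\theta,\rho,u,y,20\Lambda\sqrt{\rho\theta})$.
> 4. Return $y$.

The complete method first builds a warm start and then runs epochs. It doubles $N$ if the tolerance has not been reached.

> **Algorithm 3.** Restarted primal-dual method for OT
>
> Set $\Lambda=64+6\log(1/(\beta\eta\delta))$. For $N=80\Lambda^2,\ 160\Lambda^2,\ 320\Lambda^2,\dots$:
> 1. Set $y=0$, $\ H=\lceil\log_2(N/\eta)\rceil$ and $\theta=2^H\eta$.
> 2. While $\theta>\eta$, set in order
> $$\rho\leftarrow N^2\theta,\qquad y\leftarrow\mathrm{PD}\big(\theta/2,\ \rho,\ y+\rho R_\theta(y),\ y,\ 8\Lambda N\theta\big),\qquad\theta\leftarrow\theta/2 .$$
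> 3. Repeat $\lceil4\Lambda\rceil$ times: $y\leftarrow\mathrm{Epoch}(y,N)$. Before and after each epoch, return $y$ if $\mathrm{err}(y)\le\delta$.

### 3.2 Post-processing for obtaining a feasible plan

We use the rounding procedure of [2, Lemma 7]. Given $X\ge0$ and target marginals $b'$ with equal row and column totals, it returns in $O(mn)$ flops a matrix $Y\ge0$ with $AY=b'$ and $\|Y-X\|_1\le2\|AX-b'\|_1$. The following consequence is standard.

**Lemma 2.** *If $\mathrm{err}(y)\le\delta\le1/2$, then*

$$
\langle C,X_\eta(y)\rangle\le\mathrm{OPT}+2\delta+\tfrac32\eta\log(mn).
$$

*In particular, for $\epsilon\in(0,1]$, rounding $X_\eta(y)$ gives a feasible plan of cost at most $\mathrm{OPT}+\epsilon$ when*

$$
\eta=\frac{\epsilon}{3\log(mn)},\qquad\delta=\frac\epsilon8. \tag{3}
$$

*Proof.* The matrix $X_\eta(y)$ minimizes $\langle C,Y\rangle+\eta\sum Y_{ij}\log Y_{ij}$ among nonnegative matrices with its own marginals. These matrices have equal mass, at most $3/2$, so the sum varies by at most $\frac32\log(mn)$ over them. Rounding an optimal plan to these marginals gives a competitor of cost at most $\mathrm{OPT}+2\delta$. This proves the first claim. Rounding back to $b$ adds at most $2\delta$. ∎

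## 4 Theoretical guarantees

### 4.1 Local convergence

The first theorem compares one epoch with Sinkhorn started at the same point.

**Theorem 1.** *Suppose $|R_\eta(u)|_\infty\le1/2$, $\ N\ge64\Lambda$ and $e^\Lambda\ge16N^2/\beta$. Then $u^+=\mathrm{Epoch}(u,N)$ is computed in $O(N\Lambda^2)$ sweeps, and the following hold.*

*(i) For every $y$ and every $r\in[1,\infty]$,*

$$
|R_\eta(u^+)|_r\le|R_\eta(y)|_r+\frac{2|u-y|_r}{N^2\eta}+10e^{-\Lambda}.
$$

*(ii) Let $e_0,e_1,\dots$ be the errors of Sinkhorn started at $u$. For every $k\ge0$,*

$$
\mathrm{err}(u^+)\le e_k+\frac4{N^2}\sum_{l<k}e_l+10e^{-\Lambda}.
$$

**Remark 1.** The middle term in (ii) is at most $4ke_0/N^2$, so it is a small fraction of the initial error once $N$ is a large multiple of $\sqrt k$. Part (ii) also doubles polynomial rates. If $e_k\le M(k+1)^{-s}$ with $0<s<1$, then $\mathrm{err}(u^+)=O(MN^{-2s}/(1-s)+e^{-\Lambda})$.

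The rest of this subsection proves Theorem 1. The central estimate says that changing the temperature moves a proximal point by about $\sqrt{\rho\theta}$ at most, in every coordinate.

**Proposition 1.** *Let $0<\theta,\theta'\le\bar\theta$ and $\lambda=\rho/\bar\theta$. Suppose $\Lambda\ge1$, $\ \lambda\ge(64\Lambda)^2$ and $e^\Lambda\ge16\lambda/\beta$. Put $y=\mathrm{prox}_{\theta,\rho}(u)$ and $y'=\mathrm{prox}_{\theta',\rho}(u)$. If $|R_\theta(y)|_\infty\le1/2$, then*

$$
|y-y'|_\infty\le8\Lambda\sqrt{\rho\bar\theta},\qquad |R_{\theta'}(y')-R_\theta(y)|_\infty\le\frac{8\Lambda}{\sqrt\lambda}\le\frac18 .
$$

*Proof.* Write $X,a,R$ and $X',a',R'$ for the plan, marginals and residual at the two points. By (2),

$$
R'-R=(y-y')/\rho, \tag{4}
$$

so the two conclusions are equivalent. We first prove them under the additional assumption $|R'-R|_\infty\le1/4$. Then $a/b$ and $a'/b$ lie in $[1/4,2]$.

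Set $h_i=p_i-p_i'$ on rows and $h_j=q_j'-q_j$ on columns. Put

$$
\gamma=4\Lambda/\sqrt\lambda,\qquad\xi=\gamma\beta/4,\qquad\Gamma=2\Lambda\bar\theta .
$$

Since $X_{ij},X'_{ij}\le2f_i$, both $p_i+q_j-C_{ij}$ and $p'_i+q'_j-C_{ij}$ are at most $\bar\theta\log(2/\beta)$. Their difference is $h_i-h_j$. The assumption on $\Lambda$ gives $\bar\theta\log(2/\beta)-\Gamma\le\bar\theta\log\xi<0$. Therefore

$$
h_i-h_j\ge\Gamma\ \Rightarrow\ X'_{ij}\le\xi f_ig_j,\qquad h_j-h_i\ge\Gamma\ \Rightarrow\ X_{ij}\le\xi f_ig_j. \tag{5}
$$

Let $I_t$ and $J_t$ be the sets of rows and columns on which $h>t$. Define $S_t=I_t\cup J_t$ and $M(t)=a'(I_t)+a(J_t)$. By (5), the plan $X'$ sends at most $\xi$ from $I_{t+\Gamma}$ to columns outside $J_t$. Similarly, $X$ sends at most $\xi$ to $J_{t+\Gamma}$ from rows outside $I_t$. Hence

$$
M(t+\Gamma)\le a'(J_t)+a(I_t)+2\xi=M(t)-\frac1\rho\sum_{v\in S_t}b_vh_v+2\xi,
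$$

where the equality uses (4). If $t\ge\gamma\rho$ and $S_t\ne\emptyset$, then $2\xi\le\gamma b(S_t)/2$ and $M(t)\le2b(S_t)$. It follows that

$$
M(t+\Gamma)\le M(t)-\frac\gamma2b(S_t)\le\Big(1-\frac\gamma4\Big)M(t).
$$

Take $k=\lfloor\sqrt\lambda\rfloor+1\le2\sqrt\lambda$. If $S_{\gamma\rho+k\Gamma}$ were nonempty, we would get the contradiction

$$
\beta/4\le M(\gamma\rho+k\Gamma)\le4e^{-\gamma k/4}<4e^{-\Lambda}\le\beta/4 .
$$

Thus $\max_v h_v\le\gamma\rho+k\Gamma\le8\Lambda\sqrt{\rho\bar\theta}$. Exchanging the two points gives the same bound for $-h$.

It remains to remove the additional assumption. By the implicit function theorem, $|R'-R|_\infty$ is continuous in $\theta'\in(0,\bar\theta]$. It vanishes at $\theta'=\theta$, and we have shown that it takes no value in $(1/8,1/4]$. So it never exceeds $1/8$. ∎

Next we show that Algorithm 1 converges at a rate set by the radius of its box.

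**Lemma 3.** *Let $\hat y=\mathrm{prox}_{\theta,\rho}(u)$. Suppose*

$$
|R_\theta(\hat y)|_\infty\le1,\qquad|c-\hat y|_\infty\le D,\qquad\sqrt{\rho\theta}\le D\le\rho,\qquad e^\Lambda\ge\frac{8\rho}{\theta\beta}.
$$

*Then Algorithm 1 uses $O(\Lambda D/\theta)$ sweeps and returns $x$ with*

$$
|x-\hat y|_\infty\le\theta e^{-\Lambda},\qquad|R_\theta(x)-R_\theta(\hat y)|_\infty\le5e^{-\Lambda}.
$$

*Proof.* Put $\psi(y)=|y-u|_2^2/(2\rho)$ and $F=\Phi_\theta+\psi$. By (2),

$$
\nabla F(x)=R_\theta(x)-R_\theta(\hat y)+(x-\hat y)/\rho. \tag{6}
$$

Let $\mathcal Q=\{x:|x-\hat y|_\infty\le2D\}$, so that $\hat y\in\mathcal Z\subseteq\mathcal Q$. The hypotheses imply $\theta\le D$, and hence $\tau\le1/16$.

*Trimming preserves $\mathcal Q$ and does not increase $F$.* Coordinates on the same side do not affect each other's marginals, so we may lower them continuously, one at a time. While $x_v$ is being lowered, all coordinates stay below those of $\hat y+2D\mathbf 1$. Thus

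$$
4b_v\le a_\theta(x)_v\le2b_v\,e^{(x_v-\hat y_v+2D)/\theta},
$$

which forces $x_v>\hat y_v-2D$. By (6), the $v$-th entry of $\nabla F(x)$ is then at least $3-1-2=0$. This proves both claims. In particular, every iterate $x$ lies in $\mathcal Q$.

*One iteration.* Let $z^+$ and $x^+$ be the new iterates, and let $\tilde x=(1-\tau)x+\tau z^+$. Every point of the segment $[w,\tilde x]$ is within $4D\tau=\theta/4$ of $x$ in sup-norm. Its marginals are therefore at most $4e^{1/2}b\le8b$. On this segment, the second derivative of $\Phi_\theta$ in a direction $h$ is

$$
\frac1\theta\sum_{ij}X_{ij}(h_i+h_j)^2\le\frac{16}\theta|h|_2^2 .
$$

Let $\ell\le\Phi_\theta$ be the linearization of $\Phi_\theta$ at $w$. Since $\tilde x-w=\tau(z^+-z)$ and $8\tau/\theta=1/(2D)$, convexity gives

$$
F(x^+)\le F(\tilde x)\le(1-\tau)F(x)+\tau\Big[\ell(z^+)+\psi(z^+)+\frac{|z^+-z|_2^2}{2D}\Big].
$$

Step 2 minimizes the bracket over $\mathcal Z$. The bracket is strongly convex with modulus $\mu=1/D+1/\rho$, so comparison with $\hat y$ bounds it by

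$$
F(\hat y)+\frac1{2D}|z-\hat y|_2^2-\frac\mu2|z^+-\hat y|_2^2 .
$$

Moreover, $D/\rho\ge\theta/D=16\tau$, which implies $1/D\le(1-\tau)\mu$. Consequently

$$
E=F(x)-F(\hat y)+\frac{\tau\mu}2|z-\hat y|_2^2
$$

contracts by the factor $1-\tau$ in each iteration.

*Accuracy.* Initially $|\nabla F(x)|_\infty\le6$ by (6). Hence $F(x)-F(\hat y)\le24D$ and $E\le25\rho$. At termination, strong convexity of $F$ gives

$$
|x-\hat y|_\infty^2\le\frac{2\rho E}\beta\le\frac{50\rho^2}\beta e^{-4\Lambda}\le\theta^2e^{-2\Lambda}.
$$

The two residuals then differ by at most $2(\exp(2e^{-\Lambda})-1)\le5e^{-\Lambda}$. Finally, each iteration uses three sweeps. ∎

*Proof of Theorem 1.* (i) Let $\rho=N^2\eta$ and $y_\theta=\mathrm{prox}_{\theta,\rho}(u)$. Lemma 1 with $y=u$ gives $|R_\eta(y_\eta)|_\infty\le1/2$. For every temperature $\theta$ used in Algorithm 2, Proposition 1 then gives

$$
|y_\theta-y_\eta|_\infty\le8\Lambda\sqrt{\rho\theta},\qquad|R_\theta(y_\theta)|_\infty\le5/8 .
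$$

At the first temperature, (2) gives $|u-y_\theta|_\infty\le\rho$, so Lemma 3 applies. This call costs $O(\Lambda^3)=O(N\Lambda^2)$ sweeps.

At each later temperature $\theta$, the center $c$ is by induction within $2\theta e^{-\Lambda}$ of $y_{2\theta}$. Hence

$$
|c-y_\theta|_\infty\le2\theta e^{-\Lambda}+8(1+\sqrt2)\Lambda\sqrt{\rho\theta}\le20\Lambda\sqrt{\rho\theta}\le\rho .
$$

Lemma 3 applies again, at a cost of $O(\Lambda^2\sqrt{\rho/\theta})$ sweeps. These costs form a geometric series with sum $O(N\Lambda^2)$.

The last call gives $|R_\eta(u^+)-R_\eta(y_\eta)|_r\le10e^{-\Lambda}$. Part (i) now follows from Lemma 1.

(ii) Let $y^0=u,y^1,\dots$ be the Sinkhorn iterates. The first iteration rescales one side by factors in $[2/3,2]$. Afterwards that side is exact, and the ratios $a_v/b_v$ on the other side lie in $[1/3,3]$. This property persists, because each later iteration rescales by factors in $[1/3,3]$ while the opposite side starts exact.

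For $s\ge1/3$ we have $|\log s|\le2|s-1|$. Thus $|y^{l+1}-y^l|_1\le2\eta e_l$. Apply (i) with $r=1$ and $y=y^k$. ∎

### 4.2 Global complexity

We now analyze Algorithm 3 from its cold start. Besides the halving time, we use a quantity that depends only on the solution.

**Definition 2.** Let $X^*=X_\eta(y^*)$. For a node set $S$, let $\partial S$ be the set of pairs $(i,j)$ with exactly one node in $S$. The *conductance* of $X^*$ is

$$
\phi=\min_{0<b(S)\le1}\ \frac1{b(S)}\sum_{(i,j)\in\partial S}X^*_{ij}\ \in(0,1].
$$

**Theorem 2.** *On every instance, Algorithm 3 returns $y$ with $\mathrm{err}(y)\le\delta$ and $|R_\eta(y)|_\infty\le1/4$. Its number of sweeps is bounded by each of the following:*

*(i) $\ O\big(\Lambda^3\sqrt{K(\omega,\delta)}+\Lambda^5/\omega\big)$, for every $\omega\in(0,1/2]$;*

*(ii) $\ O(\Lambda^5/\delta)$;*

*(iii) $\ O(\Lambda^5/\phi)$.*

Taking $\omega=1/2$ in (i) gives the square law: $\widetilde O(\sqrt K)$ sweeps and parallel depth, and $\widetilde O(mn\sqrt K)$ flops. The algorithm needs no knowledge of $K$, $\omega$ or $\phi$.

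**Remark 2.** Sinkhorn's asymptotic contraction factor is the second singular value $\sigma_2$ of $\mathrm{diag}(f)^{-1/2}X^*\mathrm{diag}(g)^{-1/2}$ [16, 18]. Cheeger's inequality gives $\phi^2/2\le1-\sigma_2\le2\phi$. By (iii), the entire run of Algorithm 3 therefore costs at most a polylogarithmic multiple of Sinkhorn's asymptotic relaxation time $1/(1-\sigma_2)$. There is no separate term for entering a local regime.

Part (iii) rests on the following error bound.

**Lemma 4.** *If $|R_\eta(y)|_\infty\le\phi/4$, then some solution $y^*$ satisfies*

$$
|y-y^*|_\infty\le\frac{8\Lambda}{\phi^2}\,\eta\,|R_\eta(y)|_\infty .
$$

*Proof.* Write $R=R_\eta(y)$ and assume $R\ne0$. Put $h_i=(p_i-p_i^*)/\eta$ and $h_j=(q_j^*-q_j)/\eta$, so that $X_\eta(y)_{ij}=X^*_{ij}e^{h_i-h_j}$. Shift $y^*$ so that $\{h>0\}$ and $\{h<0\}$ each have mass at most one.

For $t\ge0$ let $S_t=\{h>t\}$. Subtract the column errors in $S_t$ from the row errors in $S_t$. Pairs inside $S_t$ cancel, and we obtain

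$$
|R|_\infty\,b(S_t)\ \ge\ \sum_{i\in S_t}f_iR_i-\sum_{j\in S_t}g_jR_j\ \ge\sum_{(i,j)\in\partial S_t}X^*_{ij}\big(1-e^{-|h_i-h_j|}\big).
$$

Set $s=4|R|_\infty/\phi\le1$. Since $1-e^{-s}\ge s/2$, crossing pairs with $|h_i-h_j|\ge s$ carry mass at most $\phi\,b(S_t)/2$. The remaining crossing pairs therefore carry at least $\phi\,b(S_t)/2$, and each has a node in $S_t\setminus S_{t+s}$. Hence

$$
b(S_{t+s})\le(1-\phi/2)\,b(S_t).
$$

After $\lfloor2\Lambda/\phi\rfloor$ steps the mass is below $\beta$, so the set is empty. Thus $\max_vh_v\le2\Lambda s/\phi$. The same argument with reversed signs bounds $-h$. ∎

*Proof of Theorem 2.* Consider a round with $N\le80\Lambda^2/\delta$. We have $e^{\Lambda/2}=e^{32}(\beta\eta\delta)^{-3}$ and $e^{\Lambda/2}\ge\Lambda^4$. Therefore

$$
e^\Lambda\ge\frac{16N^2}{\beta\eta\delta}.
$$

This implies $H\le2\Lambda$ and all the conditions on $e^\Lambda$ used below.

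We first show that throughout the round, at the current temperature,

$$
|R_\theta(y)|_\infty\le20\Lambda^2/N\le1/4. \tag{7}
$$

Initially $\theta\ge N$, so $|R_\theta(0)|_\infty\le1/N$. In Step 2, put $u=y+\rho R_\theta(y)$. Then $y=\mathrm{prox}_{\theta,\rho}(u)$ by (2). Proposition 1 with $\lambda=N^2$ places $\mathrm{prox}_{\theta/2,\rho}(u)$ within $8\Lambda N\theta$ of $y$, so Lemma 3 applies. The call costs $O(N\Lambda^2)$ sweeps and changes the residual by at most

$$
8\Lambda/N+5e^{-\Lambda}\le9\Lambda/N .
$$

By induction, the residual stays below $19\Lambda^2/N$ during Step 2. By Theorem 1(i) with $y=u$, each epoch adds at most $10e^{-\Lambda}$, and all epochs together add less than $\Lambda^2/N$. This proves (7).

A round costs $O(N\Lambda^3)$ sweeps. Since $N$ doubles, it suffices to bound its last value.

(ii) By (7), the algorithm stops in the first round with $N\ge40\Lambda^2/\delta$, if not earlier. In particular, every executed round has $N\le80\Lambda^2/\delta$, as assumed above.

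(i) Suppose $N\ge20\Lambda^2/\omega$ and $N^2\ge32K(\omega,\delta)$. By (7), Definition 1 applies to the starting point $y$ of each epoch. Theorem 1(ii) with $k=K(\omega,\delta)$ gives

$$
\mathrm{err}(y^+)\le\Big(\frac12+\frac18\Big)\mathrm{err}(y)+10e^{-\Lambda}\le\frac34\,\mathrm{err}(y).
$$

Since $(3/4)^{4\Lambda}\le\delta$, the algorithm stops in this round.

(iii) We prove a slightly more general fact for later use. Suppose that, for some $r$, $\omega$ and $\kappa$,

$$
\min_{y^*}|y-y^*|_r\le\kappa\,\eta\,|R_\eta(y)|_r\qquad\text{whenever }|R_\eta(y)|_\infty\le\omega. \tag{8}
$$

In a round with $N\ge\max\{20\Lambda^2/\omega,\,2\sqrt\kappa\}$, Theorem 1(i) with comparison point $y^*$ gives

$$
|R_\eta(y^+)|_r\le\tfrac12|R_\eta(y)|_r+10e^{-\Lambda}.
$$

After $\lceil4\Lambda\rceil$ epochs, $\mathrm{err}(y)\le2|R_\eta(y)|_r\le42e^{-\Lambda}\le\delta$. So (8) implies a total of

$$
O\big(\Lambda^3\sqrt\kappa+\Lambda^5/\omega\big) \tag{9}
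$$

sweeps. Lemma 4 provides (8) with $r=\infty$, $\omega=\phi/4$ and $\kappa=8\Lambda/\phi^2$. ∎

### 4.3 Complexity for images and rational data

We return to the unregularized problem (1). For images we use the following assumption, which places no restriction on $g$.

**Assumption 1.** The rows are the points of a $d$-dimensional grid with $s$ points per side, and $1/(\alpha m)\le f_i\le\alpha/m$. For every column $j$ and consecutive rows $i^-,i,i^+$ on an axis-parallel line,

$$
|C_{i^+j}-C_{ij}|\le G/s,\qquad C_{i^+j}-2C_{ij}+C_{i^-j}\le G/s^2,
$$

each inequality being required whenever its rows exist.

For example, the squared Euclidean distance on $[0,1]^d$, divided by $d$, satisfies the cost condition with $G=2/d$.

**Theorem 3.** *Let $\epsilon\in(0,1]$. Algorithm 3, followed by one rounding step of $\widetilde O(mn)$ flops, returns a feasible plan of cost at most $\mathrm{OPT}+\epsilon$. The number of sweeps is*

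*(i) $\ \widetilde O(\min\{\sqrt K,\,1/\epsilon\})$, with the parameters (3);*

*(ii) $\ \widetilde O(1+\alpha\sqrt{Gd/\epsilon})$, with the parameters (3), if Assumption 1 holds and $s\ge G/\eta$;*

*(iii) $\ O\big(\Delta^{-1}\log^5(1/(\Delta\epsilon))\big)$, with $\delta=\Delta/4$ and $\eta=\epsilon/(2\log(4/\Delta))$, if all entries of $f$ and $g$ are integer multiples of $\Delta$.*

**Remark 3.** In (ii), refining the grid affects only logarithmic factors. The norm costs used in the experiments of [20] do not satisfy Assumption 1 with a constant $G$. They are covered by (i).

**Remark 4.** Part (iii) allows arbitrary real costs, and the entries of its output are multiples of $\Delta$. If the costs are also multiples of $\Delta$, then $\epsilon=\Delta^2/2$ gives an exact optimum after $\widetilde O(1/\Delta)$ sweeps. In this setting, [20, Theorem 2] bounds a single restart of PDOT by $O((m+n)^3/\Delta)$ iterations.

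Part (ii) follows from a Poincaré inequality that holds at every warm point. Related continuous inequalities underlie [9]. We give a direct proof on the grid.

**Lemma 5.** *Suppose Assumption 1 holds, $s\ge G/\eta$ and $|R_\eta(y)|_\infty\le1/2$. Put $X=X_\eta(y)$ and $\kappa=4+54\alpha^2Gd/\eta$. For every node vector $h$,*

$$
\min_{t\in\mathbb R}|h+t(\mathbf 1,-\mathbf 1)|_2^2\le\kappa\sum_{ij}X_{ij}(h_i+h_j)^2 .
$$

*Proof.* Let $a=AX$. Let $\mathbb E_i$ denote expectation under the law $\pi_i(j)=X_{ij}/a_i$ on columns, and let $\mu_i$ and $W_i$ be the mean and variance of $h_j$ under this law.

Number the rows on one grid line by $1,\dots,s$. Put $D_k(j)=C_{k+1,j}-C_{kj}$ and $\varrho_k=\pi_{k+1}/\pi_k$. Up to a constant, $\log\varrho_k=-D_k/\eta$. Since $|D_k|\le\eta$ and $\mathbb E_k\varrho_k=1$, we have $\varrho_k\le e^2$. In this range, $(\varrho-1)^2\le4(\varrho-1)\log\varrho$. Cauchy–Schwarz therefore gives

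$$
(\mu_{k+1}-\mu_k)^2\le W_k\,\mathbb E_k(\varrho_k-1)^2\le\frac{4W_k}\eta\,(\mathbb E_k-\mathbb E_{k+1})D_k .
$$

The last factors are nonnegative, and summation by parts bounds their total:

$$
\sum_{k=1}^{s-1}(\mathbb E_k-\mathbb E_{k+1})D_k=\mathbb E_1D_1-\mathbb E_sD_{s-1}+\sum_{k=2}^{s-1}\mathbb E_k(D_k-D_{k-1})\le\frac{3G}s .
$$

A second use of Cauchy–Schwarz yields

$$
\Big(\sum_k|\mu_{k+1}-\mu_k|\Big)^2\le\frac{12G}\eta\cdot\frac1s\sum_kW_k .
$$

The variance of $\mu$ on the line is at most a quarter of this quantity.

Shift $h$ along $(\mathbf 1,-\mathbf 1)$ so that $\sum_i\mu_i=0$. The Efron–Stein inequality on the grid gives $\sum_i\mu_i^2\le(3Gd/\eta)\sum_iW_i$. Since $1/(2\alpha m)\le a_i\le3\alpha/(2m)$,

$$
\sum_ia_i\mu_i^2\le\frac{9\alpha^2Gd}\eta\sum_ia_iW_i .
$$

Finally, $b\le2a$ implies

$$
|h|_2^2\le2\sum_ia_i(h_i^2+W_i+\mu_i^2)\le4\sum_ia_i\big((h_i+\mu_i)^2+W_i\big)+6\sum_ia_i\mu_i^2 .
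$$

The claim follows because $\sum_ia_i((h_i+\mu_i)^2+W_i)=\sum_{ij}X_{ij}(h_i+h_j)^2$. ∎

*Proof of Theorem 3.* (i) Combine Theorem 2(i)–(ii) with Lemma 2.

(ii) We verify (8) with $r=2$, $\omega=1/2$ and the constant $\kappa$ of Lemma 5. Let $|R_\eta(y)|_\infty\le1/2$. For $t\in[0,1]$, the marginals $(1-t)a_\eta(y)+tb$ are positive and have equal row and column totals. By Sinkhorn's theorem and the inverse function theorem, they are realized by a smooth path $y_t$ with $y_0=y$ and $\langle\dot y_t,(\mathbf 1,-\mathbf 1)\rangle_b=0$.

Along this path, $R_\eta(y_t)=(1-t)R_\eta(y)$, so Lemma 5 applies at every point. Differentiate this identity and pair it with $h=\dot y_t$. This gives

$$
\frac{|h|_2^2}\kappa\le\sum_{ij}X_\eta(y_t)_{ij}(h_i+h_j)^2=-\eta\langle R_\eta(y),h\rangle_b\le\eta|R_\eta(y)|_2|h|_2 .
$$

Integrating over $t$ proves (8), since $y_1$ is a solution. Now apply (9) and Lemma 2.

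(iii) Here $\beta\ge\Delta$, so Theorem 2(ii) gives the sweep count. Let $y$ be the output and $X=X_\eta(y)$. Since $X_{ij}\le2f_i$, we have $p_i+q_j-C_{ij}\le\eta\log(2/\Delta)$ for all pairs. Thus

$$
\mathrm{OPT}\ge b^\top y-\epsilon/2 .
$$

Delete the entries of $X$ with $C_{ij}-p_i-q_j>\epsilon/2$. Their total mass is at most $e^{-\epsilon/(2\eta)}=\Delta/4$. Then scale down overloaded rows and columns. This leaves $Y\ge0$ with $AY\le b$ and mass at least $1-\delta-\Delta/4=1-\Delta/2$.

We now use flow rounding [15]. In nearly linear time, it turns a fractional circulation into an integral one of no larger cost, rounding each arc flow up or down. View $Y/\Delta$ as a flow from a source through the rows and columns to a sink. Close it by a return arc of cost $-1$, and give all other arcs cost zero.

After rounding and multiplying by $\Delta$, we obtain $\widehat X$ with $A\widehat X\le b$ and support contained in that of $Y$. Its mass is a multiple of $\Delta$ exceeding $1-\Delta$, and so equals one. Hence $\widehat X$ is feasible, and $\langle C,\widehat X\rangle\le b^\top y+\epsilon/2\le\mathrm{OPT}+\epsilon$. ∎

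### 4.4 Lower bounds

We finish by showing that the square root cannot be improved by methods built from row and column reductions that do not use the indices of the nodes.

**Definition 3.** In a *label-free method*, each node holds a state, which initially consists of its side and its mass. In each round, node $v$ receives:

- the multiset of pairs (cost to $w$, state of $w$) over all nodes $w$ on the opposite side;
- the multiset of all states.

It then updates its state by a deterministic rule common to all nodes. The output $X_{ij}$ is a common function of $C_{ij}$ and the final states of $i$ and $j$.

States may record their whole history. Sinkhorn, PDHG with the adaptive rules of [20], the rounding of [2] and Algorithm 3 all fit this definition, with $O(1)$ rounds per iteration.

**Theorem 4.** *For every $n\ge2$ there is an $n\times n$ instance with uniform marginals and $\mathrm{OPT}=0$ on which the following hold.*

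*(i) Every label-free method needs at least $n-1$ rounds to output $X\ge0$ with $\langle C,X\rangle+\|AX-b\|_1<1/(3n)$.*

*(ii) For $\delta=1/(12n)$ and $\eta=\delta/(4\log n)$, every label-free method needs at least $n-1$ rounds to reach $\mathrm{err}\le\delta$, whereas $K=O(n^2\log n)$.*

*Proof.* (i) We use a standard locality argument, as in [19]. Let $C_{ij}=0$ if $j\in\{i,i+1\}$, and $C_{ij}=1$ otherwise. The zero-cost pairs form a path on $2n$ nodes.

After $k$ rounds, any two nodes on the same side at distance at least $k$ from both ends have the same state. This follows by induction. Their zero-cost neighbors had equal states in the previous round, and their unit-cost neighbors are all the remaining nodes of the opposite side.

Take $i=\lceil n/2\rceil$. After at most $n-2$ rounds, columns $i$ and $i+1$ have the same state, so $X_{ii}=X_{i,i+1}$.

Put $E=\langle C,X\rangle+\|AX-b\|_1$. All entries from rows after $i$ to the first $i$ columns have cost one. Comparing the masses of the first $i$ rows and the first $i$ columns therefore gives $X_{i,i+1}\le E$. Row $i$ then gives $1/n\le X_{ii}+X_{i,i+1}+E\le3E$.

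(ii) By Lemma 2, $\mathrm{err}(y)\le\delta$ implies $E<4\delta=1/(3n)$ for $X=X_\eta(y)$. So (i) applies.

To bound $K$, we recall the argument of [12]. After two Sinkhorn iterations from any start, both potentials have oscillation at most one, as do those of $y^*$. The plan also has mass one. By convexity, the gap $\Psi_k=\Phi_\eta(y^k)-\Phi_\eta(y^*)$ is then at most $e_k$.

Each further iteration lowers the gap by $\eta$ times a Kullback–Leibler divergence of marginals. By Pinsker's inequality, this decrease is at least $\eta e_k^2/2\ge\eta\Psi_k^2/2$. Thus $\Psi_k\le\delta$ after $O(1/(\eta\delta))$ iterations. At most $8/(\eta\delta)$ later iterations can have $e_k>\delta/2$. Hence $K=O(1/(\eta\delta))=O(n^2\log n)$. ∎

The last result explains why we departed from the Euclidean iteration analyzed in [20]. At constant accuracy, the preceding argument gives $K=O(\log n)$ on every $n\times n$ instance. Euclidean PDHG can nevertheless need $\sqrt n$ iterations, whatever fixed primal weight it uses.

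**Proposition 2.** *Let $C=\mathbf 1\mathbf 1^\top-I$ with uniform marginals. Starting from zero, run*

$$
X^+=\big[X-\tau(C-p\mathbf 1^\top-\mathbf 1q^\top)\big]_+,\qquad y^+=y+\sigma\big(b-A(2X^+-X)\big)
$$

*with constant steps satisfying $\tau\sigma\le1/(2n)$. Allow restarts at any convex combination of earlier iterates. Then every plan produced within $\sqrt n$ iterations has $\langle C,X\rangle+\|AX-b\|_1\ge1/2$, although $\mathrm{OPT}=0$.*

*Proof.* One iteration changes $y+\sigma AX$ by $\sigma(b-AX^+)\le\sigma b$. Convex combinations preserve upper bounds, so $y\le\sigma k\,b$ after $k$ iterations. Summing the primal steps gives $X_{ij}\le\tau\sigma k^2/n$. For $k\le\sqrt n$, it follows that $\operatorname{tr}X\le1/2$. Finally,

$$
\langle C,X\rangle+\|AX-b\|_1\ge(\|X\|_1-\operatorname{tr}X)+(1-\|X\|_1)\ge1/2 .\qquad∎
$$

## References

[1] Z. Allen-Zhu, Y. Li, R. Oliveira and A. Wigderson. Much faster algorithms for matrix scaling. *FOCS*, 2017.

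[2] J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

[3] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.

[4] Ph. Bénilan and M. G. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, 1991.

[5] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song and D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS*, 2020.

[6] M. X. Burns and J. Liang. Log-averaged mirror prox for fast, large-scale optimal transport in linear space. arXiv:2511.11359.

[7] A. Chambolle and J. P. Contreras. Accelerated Bregman primal-dual methods applied to optimal transport and Wasserstein barycenter problems. *SIAM J. Math. Data Sci.*, 2022.

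[8] L. Chen and Z. Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267.

[9] L. Chizat, A. Delalande and T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202.

[10] M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017.

[11] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.

[12] P. Dvurechensky, A. Gasnikov and A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.

[13] K. He. Dimension-free Sinkhorn for optimal transport: bypassing extremal costs. arXiv:2604.03787.

[14] A. Jambulapati, A. Sidford and K. Tian. A direct $\widetilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. *NeurIPS*, 2019.

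[15] D. Kang and J. Payor. Flow rounding. arXiv:1507.08139.

[16] P. A. Knight. The Sinkhorn–Knopp algorithm: convergence and applications. *SIAM J. Matrix Anal. Appl.*, 2008.

[17] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.

[18] T. Lehmann, M.-K. von Renesse, A. Sambale and A. Uschmajew. A note on overrelaxation in the Sinkhorn algorithm. *Optim. Lett.*, 2022.

[19] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

[20] H. Lu and J. Yang. PDOT: a practical primal-dual algorithm and a GPU-based solver for optimal transport. arXiv:2407.19689.

[21] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.

[22] B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM J. Sci. Comput.*, 2019.

[23] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 1967.

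[24] A. Thibault, L. Chizat, C. Dossal and N. Papadakis. Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport. *Algorithms*, 2021.
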